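\documentclass[pra,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{Small Rademacher complexity does not protect quantum data against adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For classical data, adaptively chosen queries are harmless when they come from a family of small Rademacher complexity: a constant number of samples answers any number of them to constant accuracy. We show that this principle fails for quantum data. For every large $M$, we construct a family of observables on $\mathcal{O}(M\log M)$ qubits whose Rademacher complexity on $k$ states is $\mathcal{O}(\sqrt{\log(2k)/k})$, uniformly in $M$. Predicting $M$ adaptively chosen members of this family to error $1/2$ requires $\Omega(\sqrt{M}/\log^3M)$ samples in the worst case, even with unlimited quantum memory and computation. This is within a polylogarithmic factor of the cost of arbitrary observables. As a consequence, no quantity determined by the set of attainable expectation values, such as the ordinary or sequential fat-shattering dimension, characterizes the adaptive sample complexity. The attack needs very little feedback. If each query is within $\delta\le 1/100$ in operator norm of the corresponding entry of a hidden list fixed in advance, $\Omega(\sqrt{M}/\log^3(M/\delta))$ samples are still necessary on large systems, whereas $\mathcal{O}(\log M)$ classical samples suffice.
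\end{abstract}

\maketitle

\section{Introduction}

A few copies of a quantum state can determine many of its properties~\cite{Aar18,HKP20}. If $M$ observables of norm at most one are listed in advance, $\mathcal{O}(\log^2M)$ samples give all their expectation values to constant accuracy, whatever the system size~\cite{JHL26,GPSTW26}. Huang, Lewis, Huang, and Preskill~\cite{HLHP24} studied what happens when each observable is chosen after the earlier predictions have been seen. They found that the cost depends on the family from which the observables are drawn. On large systems, local and Pauli observables need $\Theta(\sqrt M)$ samples, while observables of bounded Frobenius norm need only $\mathcal{O}(\log M)$. They left open which other families are vulnerable.

Classical statistics suggests an answer. The \emph{Rademacher complexity} of a family $\cF$ is
\begin{equation}\label{eq:rad}
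R_k(\cF)=\sup_{\rho_1,\dots,\rho_k}\ \E\,\sup_{O\in\cF}\Big|\frac1k\sum_{i=1}^k\xi_i\tr(O\rho_i)\Big|,
\end{equation}
where the $\rho_i$ are states and the $\xi_i$ are independent uniform signs. It measures how well the family can fit noise. If the observables commute and $R_k\to0$, empirical means converge uniformly over the family~\cite{VC71,ABCH97}, and it does not matter how the queries are selected. For classical $\{0,1\}$-valued queries the converse also holds. If $R_k\not\to0$, the family shatters arbitrarily large sets, and the $\Omega(\sqrt M)$ lower bound of Steinke and Ullman applies~\cite{SU15}.

The three quantum examples follow the same pattern. Local and Pauli observables have $R_k=1$ on large systems, and their lower bounds use only diagonal states. Observables with $\tr(O^2)\le B$ have $R_k\le\sqrt{B/k}$. Moreover, for unrestricted observables, quantum mechanisms now match the best known classical rates~\cite{COPW26}. This leads to the following question.
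\begin{center}
\emph{Does small Rademacher complexity guarantee that $M$ adaptively chosen\\ observables can be predicted from $\mathrm{poly}\log(M)$ samples?}
\end{center}
We show that it does not, and that the guarantee it gives is at most polylogarithmically better than the one for arbitrary observables. Our findings, all at constant accuracy and in the worst case over states and analysts, are as follows.
\begin{enumerate}
\item There are families on $\mathcal{O}(M\log M)$ qubits with $R_k=\mathcal{O}(\sqrt{\log(2k)/k})$ for all $k$ that require $\Omega(\sqrt M/\log^3M)$ samples. A commuting family with the same bound requires $\mathcal{O}(1)$ samples, and no family requires more than $\mathcal{O}(\sqrt M)$.
\item Two families can have exactly the same set of attainable expectation values, while one requires $\mathcal{O}(1)$ samples and the other $\Omega(\sqrt M/\log^3M)$.
\item Polynomially many samples remain necessary on large systems when feedback moves each query by at most $\exp(-M^{\gamma})$ in operator norm from a hidden list fixed in advance, for any fixed $0<\gamma<1/6$.
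\end{enumerate}
The families are built for this purpose, and we do not claim that they arise in a particular experiment. To our knowledge, these are the first polynomial lower bounds on adaptive prediction in settings where classical data is provably safe.

Work following~\cite{HLHP24} has sharpened the bounds for families defined by norm constraints~\cite{WL26} and for Pauli observables~\cite{WLWY26}. The closest results in spirit concern supervised learning. Magner and Padakandla~\cite{MP23} showed that empirical risk minimization and uniform convergence can fail for classes of quantum measurements. P\'erez-Guijarro~\cite{PG26} showed that the VC dimension does not determine the cost of learning functions of quantum states. In those problems the learner must search a whole class, whereas our mechanism answers only the $M$ questions it is asked. The distinction matters. Estimating all rank-one projectors at once takes a number of samples that grows with the dimension, yet $M$ adaptively chosen ones cost only $\mathcal{O}(\log M)$. The impossibility of simultaneous estimation therefore does not imply our result.

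\section{The Adaptive Model}

We use the model of~\cite{HLHP24}, which extends classical adaptive data analysis~\cite{DFH15}. A \emph{mechanism} holds $N$ copies of an unknown state $\rho$ and knows a family $\cF$ of Hermitian operators of norm at most one. In round $t\in[M]$, a classical \emph{analyst} sends a description of some $O_t\in\cF$, and the mechanism returns a number $a_t$. The choice of $O_t$ may depend on $a_1,\dots,a_{t-1}$. The mechanism may perform any quantum operation and keep any quantum memory between rounds.

The mechanism is \emph{$\epsilon$-accurate} if, for every state and every analyst, with probability at least $2/3$ it achieves $|a_t-\tr(O_t\rho)|\le\epsilon$ for all $t$. Since every pair is covered, the analyst in a lower bound may know $\rho$, as in~\cite{HLHP24,SU15}. The analyst never has access to the samples.

If $\cF$ commutes, the mechanism can measure every copy in a joint eigenbasis and report empirical means. By symmetrization~\cite{BLM13},
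\begin{equation}\label{eq:uniform}
\E\sup_{O\in\cF}\big|\text{empirical mean of }O-\tr(O\rho)\big|\le 2R_N(\cF).
\end{equation}
This bound does not involve $M$.

\section{Main Results}

\subsection{Families of small Rademacher complexity}

Any family that contains an observable of norm one has $R_k=\Omega(1/\sqrt k)$. The next theorem comes within a factor $\mathcal{O}(\sqrt{\log(2k)})$ of this minimum.

\begin{theorem}[Small Rademacher complexity]\label{thm:main}
There is an absolute constant $C$ with the following property. For every sufficiently large $M$, there is a family $\cF$ of observables on $\mathcal{O}(M\log M)$ qubits such that
\begin{equation}\label{eq:small}
R_k(\cF)\le C\sqrt{\frac{\ln(2k)}{k}}\qquad\text{for all }k\ge1,
\end{equation}
and every $\frac12$-accurate mechanism for $M$ adaptively chosen queries from $\cF$ uses $\Omega(\sqrt M/\log^3M)$ samples.
\end{theorem}

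At constant accuracy, $\mathcal{O}(\min\{\sqrt M,\sqrt n\log(M+n)\})$ samples suffice for arbitrary $n$-qubit observables~\cite[Theorems 1.2 and 1.3]{COPW26}. Our lower bound is therefore nearly optimal in both parameters.

\begin{corollary}[System size]\label{cor:size}
For all sufficiently large $n$ and $M$, some $n$-qubit family satisfying~\eqref{eq:small} requires $\Omega(\min\{\sqrt M/\log^3M,\ \sqrt n/\log^{7/2}n\})$ samples for $M$ adaptive queries at accuracy $1/2$.
\end{corollary}

One might hope that another complexity measure from learning theory gives the right criterion. Fat-shattering dimensions~\cite{ABCH97}, their sequential versions~\cite{RST15}, and uniform covering numbers are all determined by the convex set
\[
K(\cF)=\{(\tr(O\rho))_{O\in\cF}:\rho\text{ a state}\}.
\]
No such quantity characterizes the sample complexity.

\begin{corollary}[No characterization by expectation values]\label{cor:twin}
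For every sufficiently large $M$, there are two families on finite-dimensional systems, with a common index set, that have the same set $K$. For $M$ adaptive queries at accuracy $1/2$, one needs $\mathcal{O}(1)$ samples and the other needs $\Omega(\sqrt M/\log^3M)$.
\end{corollary}

\subsection{Analysts with weak feedback}

Call an analyst \emph{$\delta$-nonadaptive} if it fixes a list $O_1^0,\dots,O_M^0$ before the first round and always asks queries with $\|O_t-O_t^0\|\le\delta$. The list is not shown to the mechanism. Classically, such an analyst is harmless. With $\mathcal{O}(\epsilon^{-2}\log M)$ samples the empirical means are $\epsilon$-accurate on the list, and hence $(\epsilon+2\delta)$-accurate on the queries.

\begin{theorem}[Weak feedback]\label{thm:weak}
Let $M$ be sufficiently large and $0<\delta\le1/100$. On a system of $\mathcal{O}(M\log(M/\delta))$ qubits, every mechanism that is $\frac12$-accurate against all $\delta$-nonadaptive analysts uses $\Omega(\sqrt M/\log^3(M/\delta))$ samples. This holds even if the queries are confined to a suitable known family satisfying~\eqref{eq:small}.
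\end{theorem}

For $\delta=\exp(-M^\gamma)$ with $0<\gamma<1/6$, the bound is $\Omega(M^{1/2-3\gamma})$.

\section{Proof Ideas}

Both theorems come from one construction, given in Appendix~\ref{app:con}. The lower bound is proved in Appendix~\ref{app:lb}, and the Rademacher bound in Appendix~\ref{app:rad}. This section is informal.

\subsection{Disabling a sample with a tiny change of query}

Classical attacks~\cite{HU14,SU15} use fingerprinting scores~\cite{Tar08,DSSUV15} to identify samples that influence the answers. They then set later queries to zero on those samples. The second step changes a query by a constant on a freely chosen set, which makes the family able to fit noise.

We replace this step. Consider a state
\[
\frac1{\sqrt d}\sum_{y\in[d]}\ket y\otimes W_{g_y}\ket{\text{future data}},
\]
where $W_g$ encrypts under the key $g$. A later query decrypts every branch and projects the label $y$ onto the uniform superposition. If the query omits a set $T$ of labels, it changes by only $\mathcal{O}(\sqrt{|T|/d})$ in operator norm, but it no longer contains the keys $g_y$ for $y\in T$. A copy whose label the analyst has traced to $T$ has collapsed onto that label, and its future data stays encrypted for good.

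The encryption $W_g$ is a quantum one-time pad~\cite{AMTW00} accompanied by a quantum fingerprint of its key~\cite{BCWW01}. One copy of the fingerprint reveals nothing about the pad; fingerprints with a hiding property were studied in~\cite{GI13}. On the other hand, any state has noticeable overlap with only a few fingerprints. So the many possible keys add little to the Rademacher complexity.

\subsection{Labels on every time scale}

A label is used up once it has been projected. A copy that is used heavily can be traced in a few rounds, while a copy that is used lightly takes many. We therefore give each copy one label for every dyadic interval of rounds, a decomposition familiar from private counting~\cite{DNPR10}. The data read in round $t$ carries a faint watermark from each interval containing $t$. Each copy can then contribute only $\tilde{\mathcal{O}}(\sqrt M)$ to the correlation between answers and true values before it is disabled. Accuracy needs a total correlation of $\Omega(M)$.

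The labels cannot simply be treated as classical, because revealing keys restores their coherence. We show that the labels whose keys are still hidden do behave classically, in a way that is consistent from round to round. This reduces every quantum mechanism to a player in a classical game.

\subsection{Bounding the Rademacher complexity}

We map each state, by an isometry that depends on it, to a state of a long chain of subsystems. Up to small terms, every query then becomes a difference of two fidelities on an initial segment of the chain. For a fixed segment, these are observables of bounded Frobenius norm. A union bound over segments would cost a factor $\sqrt{\log M}$. We avoid it with a maximal inequality for nested reduced states that does not depend on the length of the chain (Lemma~\ref{lem:nested}).

\section{Outlook}

Small Rademacher complexity suffices to make adaptivity harmless for classical data, but not for quantum data. A bounded number of mistakes in online learning does suffice for quantum data, by threshold search~\cite{BO21}. That condition is not necessary, as commuting threshold functions show. By Corollary~\ref{cor:twin}, an exact criterion must use more about the operators than their expectation values. Finding one remains open.

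We also do not know whether $R_k\to0$, uniformly in the system size, always implies that $o(\sqrt M)$ samples suffice. Finally, it would be interesting to find the same effect in a family of physical origin, such as threshold queries on the quadratures of a few bosonic modes.

\appendix

\section{Preliminaries}

We write $\|\cdot\|$ for the operator or vector norm and $\|\cdot\|_2$ for the Frobenius norm. Identity factors are omitted. A bra on some registers is the map that removes those registers.

\subsection{Probabilistic tools}

We use four standard facts.
\begin{itemize}
\item[(P1)] A sum of $m$ martingale differences bounded by $B$ exceeds $\lambda B\sqrt m$ in absolute value with probability at most $2e^{-\lambda^2/2}$ (Azuma's inequality).
\item[(P2)] Let $G_1,\dots,G_m$ be functions of $k$ independent uniform signs, each changing by at most $2B$ when one sign is flipped. Then $\E\max_j(G_j-\E G_j)\le B\sqrt{2k\ln m}$~\cite[Sections 2.5 and 6.1]{BLM13}.
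\item[(P3)] A polynomial $G$ of degree at most two in independent uniform signs satisfies $\E G^4\le81(\E G^2)^2$~\cite[Chapter 9]{OD14}.
\item[(P4)] Let $Q_0,\dots,Q_m$ be random variables and $v_1,\dots,v_m\ge0$. Suppose $\E(Q_j-Q_l)^4\le(\sum_{l<r\le j}v_r)^2$ for all $l<j$. Then $\Pr[\max_j|Q_j-Q_0|\ge x]\le C_0x^{-4}(\sum_rv_r)^2$ for all $x>0$, where $C_0$ is absolute~\cite[Theorem 10.2]{Bil99}.
\end{itemize}

\subsection{Quantum fingerprints and locks}

Let $d\ge2$ be a power of two and $q=d^{17}$. A \emph{key} is a polynomial of degree less than $d^2$ over $\mathbb{F}_q$. Let $\mathcal{G}$ be the set of keys. The \emph{fingerprint} of $g$ is
\[
\ket{\phi_g}=q^{-1/2}\sum_{v\in\mathbb{F}_q}\ket{v,g(v)}\in\mathbb{C}^{q^2}.
\]
Distinct keys agree at fewer than $d^2$ points, so $|\langle\phi_g|\phi_{g'}\rangle|\le d^{-15}$.

For a register of at most $(d^2-3)/2$ qubits, let $P_g=(-1)^bX^uZ^{u'}$ be a signed Pauli operator on it. The bits of $(b,u,u')$ are read from distinct coefficients of $g$ of degree at least two, by taking the first coordinate in a fixed $\mathbb{F}_2$-basis. The \emph{lock} with key $g$ is the isometry $W_g=\ket{\phi_g}\otimes P_g$.

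\begin{lemma}[Hiding]\label{lem:hide}
For a uniform key $g$, we have $\E W_g=0$. Also $\E\,W_g\ket\chi\bra{\chi'}W_g^\dagger=\langle\chi'|\chi\rangle\,\tau$, where $\tau$ is a fixed state.
\end{lemma}

\begin{proof}
Fix the coefficients of degree at least two and average over the other two. Then $(g(v),g(v'))$ is uniform for $v\ne v'$. Hence the averages of $\ket{\phi_g}$ and $\proj{\phi_g}$ do not depend on the fixed coefficients. It remains to average over a uniform signed Pauli operator $P$. We have $\E P=0$, and $\E PAP^\dagger$ is $\tr(A)$ times the maximally mixed state.
\end{proof}

\begin{lemma}[Decoding]\label{lem:decode}
Let $\kappa=2d^{-5}$. For every unit vector $\psi\in\mathbb{C}^{q^2}\otimes\mathcal{H}$, there is an isometry $V:\mathbb{C}^{q^2}\to\mathbb{C}^{\mathcal{G}}\oplus\mathbb{C}^{q^2}$ such that $\|\bra{\phi_g}\psi-\bra gV\psi\|\le\kappa$ for every key $g$.
\end{lemma}

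\begin{proof}
Call $g$ heavy if $\|\bra{\phi_g}\psi\|>\kappa$. Let $\Phi$ be the matrix whose columns are the $m$ heavy fingerprints, and let $\Gamma=\Phi^\dagger\Phi$. Then $\|\Gamma-\Id\|\le md^{-15}$ and $m\kappa^2\le\|\Gamma\|\le1+md^{-15}$. Since $d^{-15}\le\kappa^3/2$, we get $m\le2/\kappa^2$ and $\|\Gamma-\Id\|\le\kappa<1$.

The columns $\tilde\phi_g$ of $\tilde\Phi=\Phi\Gamma^{-1/2}$ are orthonormal, and $\|\Phi-\tilde\Phi\|=\|\Gamma^{1/2}-\Id\|\le\kappa$. Set
\[
V=\Big(\sum_{g\text{ heavy}}\ket g\bra{\tilde\phi_g}\Big)\oplus(\Id-\tilde\Phi\tilde\Phi^\dagger).
\]
Then $\bra gV=\bra{\tilde\phi_g}$ for heavy $g$, and $\bra gV=0$ otherwise. The bound holds in both cases.
\end{proof}

\section{The Construction}\label{app:con}

\begin{theorem}[Detailed statement of Theorems~\ref{thm:main} and~\ref{thm:weak}]\label{thm:full}
There are absolute constants $C$ and $M_0$ with the following property. Let $M\ge M_0$ be a power of two, let $0<\delta\le1/100$, and put $L=\ln(M/\delta)$. There is a finite family $\cF$ on at most $CML$ qubits, and a distribution over pairs of a state $\rho$ and an analyst querying $\cF$, such that:
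\begin{enumerate}
\item[(a)] Every analyst in the distribution is $\delta$-nonadaptive.
\item[(b)] For every mechanism with $1\le N\le10^{-7}\sqrt M/L^3$ samples, $\max_t|a_t-\tr(O_t\rho)|>1/2$ with probability at least $0.99$.
\item[(c)] $R_k(\cF)\le C\sqrt{\ln(2k)/k}$ for all $k\ge1$.
\end{enumerate}
\end{theorem}

Write $M=2^h$. Let $d$ be the power of two with $(M/\delta)^5\le d<2(M/\delta)^5$, and set
\[
\sigma=\frac{1}{1000L^{5/2}},\qquad \eta=\frac1{50\sqrt L},\qquad\lambda=\sqrt{10L},\qquad\omega=\frac{2\pi}d.
\]
Throughout, $M$ is large, and $o(\cdot)$ refers to $M\to\infty$, uniformly in $\delta$ and in the mechanism.

\subsection{Labels and tables}

Let $\cI$ be the set of the $2M-1$ dyadic subintervals of $[M]$, and let $J=[M]$. Each round lies in $h+1$ intervals. Write $e(I)$ for the right endpoint of $I$. Order $\cI$ by $e(I)$, breaking ties by increasing length, so that $\{t\}$ is the first interval ending at $t$. A \emph{label vector} is an element $z=(z_I)$ of $[d]^{\cI}$.

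Let $\mathbb{T}$ be the group of multiples of $\omega$ modulo $2\pi$, and let $|c|\in[0,\pi]$ be the distance from $c$ to $0$. A \emph{table} $\theta$ for round $t$ consists of an angle $p\in\mathbb{T}$ and entries $c_{I,y}\in\mathbb{T}$ for $I\ni t$ and $y\in[d]$. It assigns to each label vector the \emph{reading}
\[
x_\theta(z)=p+\sum_{I\ni t}c_{I,z_I}.
\]
The table is \emph{good} if $|c_{I,y}|\le8L\sigma$ for all entries. Since $h+1\le2L$, a good table has $|x_\theta(z)-p|\le\eta$ for every $z$. A table consists of at most $d^2$ angles, so we encode it injectively as a key and write $\ket{\phi_\theta}$ for its fingerprint.

\subsection{The states}

There is a label register $\mathsf{Z}_I=\mathbb{C}^d$ for each $I\in\cI$. The other registers are arranged in a line. Round $t$ contributes, in order:
\begin{itemize}
\item a reading register $\mathsf{X}_t=\mathbb{C}^{\mathbb{T}}$;
\item lock registers $\mathsf{K}_I=\mathbb{C}^d\otimes\mathbb{C}^{q^2}$ for the intervals with $e(I)=t$;
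\item a table register $\mathsf{Q}_t=\mathbb{C}^{q^2}$.
\end{itemize}
The line ends with a serial-number register $\mathbb{C}^d$. There are $\mathcal{O}(M\log d)=\mathcal{O}(ML)$ qubits in total, which is fewer than $(d^2-3)/2$.

Fix tables $\theta_1,\dots,\theta_M$ and keys $g_{I,y}$ for $I\in\cI$ and $y\in[d]$. For a label vector $z$ and a serial number $s$, we build a vector $\chi(z,s)$ on the line from right to left. Start with $\ket s$. For $t=M,\dots,1$:
\begin{enumerate}
\item Prepend $\ket{\phi_{\theta_t}}$ in $\mathsf{Q}_t$.
\item Go through the intervals $I$ with $e(I)=t$, from last to first. Call the current vector $\chi_I(z,s)$, and replace it by $\ket{z_I}\otimes W_{g_{I,z_I}}\chi_I(z,s)$. The two new factors form $\mathsf{K}_I$.
\item Prepend $\ket{x_{\theta_t}(z)}$ in $\mathsf{X}_t$.
\end{enumerate}
Thus the lock of $I$ encrypts everything on the line after $\mathsf{K}_I$. The unknown state is
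\[
\rho=\frac1d\sum_{s\in[d]}\proj{\Psi_s},\qquad\ket{\Psi_s}=d^{-|\cI|/2}\sum_z\ket z_{\mathsf{Z}}\otimes\chi(z,s).
\]

\begin{lemma}\label{lem:orth}
The inner product of $\chi_I(z,s)$ and $\chi_I(z',s')$ is $1$ if $s=s'$ and $z,z'$ agree on all intervals after $I$. Otherwise it is $0$.
\end{lemma}

\begin{proof}
The readings inside $\chi_I$ belong to rounds $t>e(I)$, and every interval containing such a round comes after $I$. So $\chi_I$ depends on $z$ only through the labels after $I$, which gives the first claim.

For the second, undo the construction from left to right. Steps 1 and 3 contribute scalar factors to the inner product. A lock with equal labels is the same isometry on both sides. The first lock with unequal labels contributes the factor $0$. If there is no such lock, the factor $\langle s'|s\rangle$ remains.
\end{proof}

\subsection{The observables}

For a set $T_I\subseteq[d]$ and keys $(g_{I,y})_{y\notin T_I}$, define
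\[
A_I=\sum_{y\notin T_I}\proj y_{\mathsf{Z}_I}\otimes\bra y\otimes W^\dagger_{g_{I,y}}.
\]
This removes $\mathsf{K}_I$ and decrypts the rest of the line. For a good table $\theta$ for round $t$, define
\[
B_\theta=\sum_{z}\proj z\otimes\bra{x_\theta(z)}_{\mathsf{X}_t}\otimes\bra{\phi_\theta}_{\mathsf{Q}_t},
\]
where $z$ ranges over the labels of the intervals containing $t$. Let $\ket+=d^{-1/2}\sum_y\ket y$. If $I_1,\dots,I_m$ are the intervals ending at $t$, in order, put
\[
D_t=\Big(\bigotimes_{j=1}^m\bra+_{\mathsf{Z}_{I_j}}\Big)B_{\theta_t}A_{I_m}\cdots A_{I_1}.
\]
All these maps are contractions. Finally, let $C_t=\sum_{x}\cos(x)\proj x_{\mathsf{X}_t}$.

The family $\cF$ consists of $0$ and all operators
\begin{equation}\label{eq:obs}
O=D_1^\dagger\cdots D_{t-1}^\dagger\,C_t\,D_{t-1}\cdots D_1.
\end{equation}
Here we allow every $t\in[M]$, all good tables $\theta_1,\dots,\theta_{t-1}$, and all sets $T_I$ and keys $(g_{I,y})_{y\notin T_I}$ for $e(I)<t$. The mechanism is given this list of parameters, which determines the matrix $O$.

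\subsection{The analyst}

Let $\nu$ be the distribution on $\mathbb{T}$ with $\nu(c)\propto e^{-|c|/\sigma}$. Define
\[
\alpha=e^{\omega/\sigma}-1,\qquad\ell(c)=\frac1\alpha\Big(\frac{\nu(c-\omega)}{\nu(c)}-1\Big).
\]
Then $|\ell|\le1$ and $\E_\nu\ell=0$.

Draw all of the following independently: uniform keys $g_{I,y}$, uniform angles $p_t$, and entries $c^t_{I,y}\sim\nu$. These define the tables $\theta_t$ and the state $\rho$. Summing a geometric series gives $\Pr_\nu[|c|>x]\le3e^{-x/\sigma}$. So the probability that some table is not good is at most $3M(h+1)de^{-8L}=o(1)$.

In round $t$ the analyst acts as follows.
\begin{enumerate}
\item It asks the query~\eqref{eq:obs} built from the true tables, the true keys, and the sets $T_I$ chosen so far. If an earlier table is not good, it asks $0$ instead.
\item It clips the answer to $[-1,1]$ and rounds it to a multiple of $1/100$. From now on $a_t$ denotes this rounded value. It sets $b_t=-a_t\sin(p_t+\omega/2)$.
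\item For each $I$ with $e(I)=t$, it computes
\[
S_{I,y}=\sum_{r\in I}b_r\,\ell(c^r_{I,y}),\qquad T'_I=\{y:|S_{I,y}|>\lambda\sqrt{|I|}\}.
\]
It sets $T_I=T'_I$ if $|T'_I|\le d(\delta/4M)^2$, and $T_I=\emptyset$ otherwise.
\end{enumerate}
Let $O_t^0$ be the query that Step 1 would produce if all sets $T_I$ were empty. It does not depend on the answers. The next lemma therefore proves Theorem~\ref{thm:full}(a).

\begin{lemma}\label{lem:values}
Always $\|O_t-O_t^0\|\le\delta$. If all tables are good, then $|\tr(O_t\rho)-\cos p_t|\le\eta+\delta$.
\end{lemma}

\begin{proof}
Write $A_I^0$ and $D_t^0$ for the maps with empty sets. We have $A_I=\Pi_IA_I^0$, where $\Pi_I$ projects $\mathsf{Z}_I$ onto the labels outside $T_I$. This projector commutes with all the maps $A$ and $B$, and
\[
\|\bra+\Pi_I-\bra+\|=\sqrt{|T_I|/d}\le\delta/4M.
\]
There are fewer than $2M$ intervals, so $\|D_{t-1}\cdots D_1-D^0_{t-1}\cdots D^0_1\|\le\delta/2$. The first claim follows.

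The map $D_r^0$ undoes Steps 1--3 of the state construction for round $r$. The remaining vector on the line does not depend on the labels of intervals ending at $r$. Those labels are therefore in the state $\ket+$, and projecting them loses no norm. By induction, $\tr(O_t^0\rho)$ is the average of $\cos x_{\theta_t}(z)$ over uniform $z$. This is within $\eta$ of $\cos p_t$.
\end{proof}

\section{Lower Bound}\label{app:lb}

In this appendix, $1\le N\le10^{-7}\sqrt M/L^3$. In particular, $L\le M^{1/6}$.

Call a tuple $\bz=(z^1,\dots,z^N)$ of label vectors \emph{collision-free} if $z^1_I,\dots,z^N_I$ are distinct for every $I$. Sample $i$ is \emph{alive in round $t$} if $z^i_I\notin T_I$ for all $I$ with $e(I)<t$.

\subsection{Reduction to a classical game}

In the \emph{classical game}, a uniform collision-free $\bz$ is given to a randomized player. The tables are drawn as above. In round $t$, the player sees $\theta_1,\dots,\theta_{t-1}$ and the readings $x_{\theta_t}(z^i)$ of the samples that are alive. It then outputs $a_t\in[-1,1]$. The sets $T_I$ are computed by the analyst's rule.

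\begin{prop}\label{prop:reduce}
For every quantum mechanism there is a player such that the laws of $(\theta_t,a_t)_{t\in[M]}$ in the two interactions have total variation distance $o(1)$.
\end{prop}

The $N$ serial numbers are distinct except with probability $N^2/d$. Condition on distinct values $s_1,\dots,s_N$, which the player can draw for itself. Write
\[
\ket{\bz}=\bigotimes_{i=1}^N\ket{z^i}\otimes\chi(z^i,s_i).
\]
These vectors are orthonormal, and the mechanism holds their uniform superposition. Replace it by the uniform superposition over the $n_{\mathrm{cf}}$ collision-free tuples. This changes the state by at most $\sqrt{MN^2/d}=o(1)$ in trace distance. We will simulate the modified interaction exactly.

Fix the tables and a sequence of answers. These determine the sets $T_I$. Call the pair $(I,y)$, and its key, \emph{closed in round $t$} if $e(I)\ge t$ or $y\in T_I$. The set of closed pairs is determined by the tables and answers before round $t$, and it shrinks as $t$ grows. The queries $O_1,\dots,O_t$ do not involve the keys closed in round $t$. Define the \emph{record}
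\[
\mathrm{rec}_t(\bz)=\{(i,I,z^i_I):(I,z^i_I)\text{ is closed in round }t\}.
\]
It determines which samples are alive in round $t$, and the labels of all samples on the intervals containing $t$.

\begin{lemma}\label{lem:record}
Let $\bz,\bz'$ be collision-free, and let $\Lambda$ be the average of $\ket\bz\bra{\bz'}$ over the keys closed in round $t$.
\begin{enumerate}
\item[(i)] If $\mathrm{rec}_t(\bz)\ne\mathrm{rec}_t(\bz')$, then $\Lambda=0$.
\item[(ii)] If the records are equal, then $\Lambda$ depends on $\theta_t,\dots,\theta_M$ only through the readings $x_{\theta_t}(z^i)$ of the samples alive in round $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since the tuples are collision-free, each key is used at most once in $\ket\bz$ and at most once in $\ket{\bz'}$.

(i) By symmetry, assume that $(i,I,y)$ lies in the first record but not the second. Fix all keys except $g=g_{I,y}$. If $\ket{\bz'}$ does not use $g$, the operator is linear in $W_g$, and its average vanishes by Lemma~\ref{lem:hide}. Otherwise $\ket{\bz'}$ uses $g$ in a copy $i'\ne i$. The operator is then a fixed linear function of
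\[
W_g\,\ket{\chi_I(z^i,s_i)}\bra{\chi_I(z'^{\,i'},s_{i'})}\,W_g^\dagger.
\]
Since $s_i\ne s_{i'}$, its average vanishes by Lemmas~\ref{lem:hide} and~\ref{lem:orth}.

(ii) For each $i$, let $I(i)$ be the first interval $I$ for which $(I,z^i_I)$ is closed. Because the records agree, this interval and its label are the same for $\bz'$. The corresponding $N$ keys are distinct, and each is used only in its own copy, once in the ket and once in the bra.

Average over these keys first. By Lemma~\ref{lem:hide}, in copy $i$ the output of the lock of $I(i)$ is replaced by a fixed state times an inner product. By Lemma~\ref{lem:orth}, that inner product does not depend on the tables. So the tables enter copy $i$ only through the registers before $\mathsf{K}_{I(i)}$.

If sample $i$ is not alive, then $e(I(i))<t$, and these registers involve only tables before round $t$. If it is alive, then $I(i)=\{t\}$, and the only further dependence is through $x_{\theta_t}(z^i)=x_{\theta_t}(z'^{\,i})$. Averaging over the other closed keys preserves this property.
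\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
Fix the tables. For an answer sequence $a_{\le t}$, let $E_t$ be the positive operator on the $N$ copies that gives the probability of these answers, when the queries are those that the analyst generates from them. It does not depend on $\theta_t,\dots,\theta_M$ or on the keys closed in round $t$. Moreover, $\sum_{a_t}E_t=E_{t-1}$ and $E_0=\Id$. Define
\[
\ket{\Psi_{t,r}}=n_{\mathrm{cf}}^{-1/2}\sum_{\bz:\,\mathrm{rec}_t(\bz)=r}\ket\bz,\qquad w_t(a_{\le t},r)=\E_{\mathrm{keys}}\bra{\Psi_{t,r}}E_t\ket{\Psi_{t,r}}\ge0.
\]
By Lemma~\ref{lem:record}(i), the probability of $a_{\le t}$ in the quantum interaction is $\sum_rw_t(a_{\le t},r)$.

Let $\bar w_t(a_{<t},r)=\sum_{a_t}w_t(a_{\le t},r)$. For $t=1$ the record is all of $\bz$, and $\bar w_1=1/n_{\mathrm{cf}}$. For $t>1$, a record $r'$ of round $t-1$ determines the record $r$ of round $t$; write $r'\to r$. Then $\Psi_{t,r}=\sum_{r'\to r}\Psi_{t-1,r'}$. Applying Lemma~\ref{lem:record}(i) in round $t-1$ gives
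\begin{equation}\label{eq:consistent}
\bar w_t(a_{<t},r)=\E_{\mathrm{keys}}\bra{\Psi_{t,r}}E_{t-1}\ket{\Psi_{t,r}}=\sum_{r'\to r}w_{t-1}(a_{<t},r').
\end{equation}

In round $t$, let the player compute $r=\mathrm{rec}_t(\bz)$ and output $a_t$ with probability $w_t/\bar w_t$. If $\bar w_t=0$, it outputs $0$. By Lemma~\ref{lem:record}(ii), this rule uses only what the player sees. By~\eqref{eq:consistent} and induction, the probability of $(a_{\le t},r)$ in the classical game, given the tables, is $w_t(a_{\le t},r)$. Summing over $r$ at $t=M$ shows that the answers have the same law in both interactions.
\end{proof}

\subsection{Analysis of the classical game}

\begin{prop}\label{prop:game}
For every player, $\sum_ta_t\cos p_t\le M/20$ with probability $1-o(1)$.
\end{prop}

\begin{proof}
Write $\E_t$ for expectation conditioned on $\bz$, on the player's random coins, and on everything before round $t$. For $I\ni t$, abbreviate $\ell^t_{I,i}=\ell(c^t_{I,z^i_I})$. Let $\Sigma_i=\sum_tb_t\ell^t_{J,i}$ be the score of sample $i$ on the whole interval $J$.

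\emph{Step 1: the sets $T'_I$ are small.} Suppose $y\notin\{z^1_I,\dots,z^N_I\}$. Given the past, $c^t_{I,y}$ is independent of $(p_t,a_t)$. So $S_{I,y}$ is a sum of martingale differences bounded by $1$. By (P1),
\[
\E|T'_I|\le N+2de^{-\lambda^2/2}\le N+4.
\]
Since $d(\delta/4M)^2\ge M^3$, Markov's inequality and a union bound show that $T_I=T'_I$ for all $I$ with probability $1-o(1)$.

\emph{Step 2: every sample has a small score.} Let $I\ni t$ with $I\ne J$. Exchanging the entries $c^t_{I,z^i_I}$ and $c^t_{J,z^i_J}$ preserves the law of the table. Because $\bz$ is collision-free, it also preserves all $N$ readings. Hence
\[
\E_t\big[b_t(\ell^t_{J,i}-\ell^t_{I,i})\big]=0.
\]
If sample $i$ is not alive in round $t$, then $c^t_{J,z^i_J}$ is independent of $(p_t,a_t)$, so $\E_t[b_t\ell^t_{J,i}]=0$. Whether a sample is alive is determined before the round. By (P1) and a union bound, with probability $1-o(1)$ we have, for all $i$ and $I$,
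\begin{equation}\label{eq:mart}
\Big|\sum_{t\in I}b_t\ell^t_{J,i}-S_{I,z^i_I}\Big|\le2\lambda\sqrt{|I|},\qquad
\Big|\sum_{t:\ i\text{ not alive}}b_t\ell^t_{J,i}\Big|\le\lambda\sqrt M.
\end{equation}

Assume~\eqref{eq:mart} and the event of Step 1. Let $t_i$ be the last round in which sample $i$ is alive. The rounds before $t_i$ split into dyadic intervals of distinct lengths less than $M$. Each such $I$ ends before $t_i$, so $z^i_I\notin T'_I$ and $|S_{I,z^i_I}|\le\lambda\sqrt{|I|}$. Adding the contributions before, at, and after $t_i$ gives
\begin{equation}\label{eq:budget}
|\Sigma_i|\le3\lambda\sum_{j<h}2^{j/2}+1+\lambda\sqrt M\le10\lambda\sqrt M.
\end{equation}

\emph{Step 3: the scores account for the correlation.} Condition on the past and on the entries $c^t_{I,y}$ with $I\ne J$. Then $a_t=f(p_t+c_1,\dots,p_t+c_N)$ for a function $f$ with $|f|\le1$, where the $c_i=c^t_{J,z^i_J}$ are independent with law $\nu$. Let $F(p)=\E f(p+c_1,\dots,p+c_N)$. Shifting every $c_i$ by $\omega$ gives
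\[
F(p+\omega)=\E\Big[f(p+c_1,\dots,p+c_N)\prod_i\big(1+\alpha\ell(c_i)\big)\Big].
\]
Since $N\alpha\le1$, the terms of degree at least two in the product total at most $(N\alpha)^2$. Therefore
\[
\Big|F(p+\omega)-F(p)-\alpha\,\E\Big[f\sum_i\ell(c_i)\Big]\Big|\le(N\alpha)^2.
\]
For uniform $p$, summation by parts gives
\[
\E\big[-\sin(p+\omega/2)\,(F(p+\omega)-F(p))\big]=2\sin(\omega/2)\,\E[F(p)\cos p].
\]
Put $\beta=\alpha/(2\sin(\omega/2))\le2/\sigma$, and define
\[
m_t=a_t\cos p_t-\beta\,b_t\sum_i\ell^t_{J,i}.
\]
The two relations above yield $|\E_tm_t|\le\beta N^2\alpha=\mathcal{O}(ML^5/d)=o(1)$. The $\ell^t_{J,i}$ are independent and centered, and $|b_t|\le1$. Hence
\[
\E_tm_t^2\le2+2\beta^2N=\mathcal{O}(L^2\sqrt M)=\mathcal{O}(M^{5/6}).
\]
By Chebyshev's inequality for the martingale $\sum_t(m_t-\E_tm_t)$, we have $|\sum_tm_t|\le M/100$ with probability $1-o(1)$. Together with~\eqref{eq:budget}, this gives
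\[
\sum_ta_t\cos p_t\le\beta\sum_i|\Sigma_i|+\frac M{100}\le64000\,L^3N\sqrt M+\frac M{100}\le\frac M{20}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}(b)]
With probability $1-o(1)$, all tables are good and $\sum_t\cos^2p_t\ge0.49M$. Suppose also that every answer has error at most $1/2$. By Lemma~\ref{lem:values}, the rounded answers satisfy
\[
|a_t-\cos p_t|\le\tfrac12+\tfrac1{100}+\eta+\delta\le0.55.
\]
Since $2ax\ge x^2-(a-x)^2$ for real $a$ and $x$, it follows that
\[
\sum_ta_t\cos p_t\ge\tfrac12(0.49-0.55^2)M>M/20.
\]
By Propositions~\ref{prop:reduce} and~\ref{prop:game}, this has probability $o(1)$.
\end{proof}

\section{Rademacher Complexity}\label{app:rad}

The states in this appendix are arbitrary. They need not be of the form used in the attack.

\subsection{A maximal inequality for nested reduced states}

\begin{lemma}\label{lem:nested}
Let $\rho_1,\dots,\rho_k$ be states on a finite-dimensional space $\mathcal{H}_1\otimes\dots\otimes\mathcal{H}_m$. Let $\rho_i^{(j)}$ be the reduced state on the first $j$ factors, with $\rho_i^{(0)}=1$. Then, for an absolute constant $C_1$,
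\[
\E\max_{0\le j\le m}\Big\|\sum_i\xi_i\rho_i^{(j)}\Big\|_2\le C_1\sqrt{k\ln(2k)}.
\]
\end{lemma}

\begin{proof}
For $u>0$, let $f_u(x)=e^{-u/x}$ on $(0,1]$ and $f_u(0)=0$. Every state satisfies $\rho=\int_0^\infty f_u(\rho)\,du$. The part of this integral with $u>U$ equals $\rho f_U(\rho)$, which has Frobenius norm at most $e^{-U}$. Take $U=\ln(2k)$ and apply Cauchy--Schwarz on $[0,U]$. This gives
\begin{equation}\label{eq:cs}
\Big\|\sum_i\xi_i\rho_i^{(j)}\Big\|_2\le\frac12+\sqrt{UQ_j},\qquad Q_j=\int_0^\infty\Big\|\sum_i\xi_if_u(\rho_i^{(j)})\Big\|_2^2\,du.
\end{equation}

For states with spectral decompositions $\rho=\sum_a\mu_a\proj{e_a}$ and $\rho'=\sum_b\mu'_b\proj{e'_b}$, define
\[
H(\rho,\rho')=\int_0^\infty\tr\big(f_u(\rho)f_u(\rho')\big)\,du=\sum_{a,b}\frac{\mu_a\mu'_b}{\mu_a+\mu'_b}|\langle e_a|e'_b\rangle|^2,
\]
where $0/0=0$. Minimizing separately over each matrix element $\bra{e_a}A\ket{e'_b}$ shows that
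\[
H(\rho,\rho')=\min_A\Big[\tr(\rho AA^\dagger)+\tr\big(\rho'(\Id-A)^\dagger(\Id-A)\big)\Big].
\]
Taking $A=\Id/2$ gives $0\le H\le1/2$, and $H(\rho,\rho)=1/2$ by the spectral formula. Restricting $A$ to a subsystem shows that $H$ does not decrease under partial trace. (This variational formula and monotonicity are known; see~\cite{Kos86,Pet86}.)

So $H_j(i,i')=H(\rho_i^{(j)},\rho_{i'}^{(j)})$ is nonincreasing in $j$, and $Q_j=\sum_{i,i'}\xi_i\xi_{i'}H_j(i,i')$. Let
\[
v_j=\sum_{i,i'}\big(H_{j-1}(i,i')-H_j(i,i')\big)\ge0,
\]
so that $\sum_jv_j\le k^2/2$. For $l<j$,
\[
\E(Q_j-Q_l)^2=2\sum_{i\ne i'}\big(H_l(i,i')-H_j(i,i')\big)^2\le\sum_{l<r\le j}v_r.
\]
By (P3), the hypothesis of (P4) holds with $9v_r$ in place of $v_r$. Integrating the resulting tail bound gives $\E\max_j|Q_j-Q_0|=\mathcal{O}(k)$. Since $\E Q_0=k/2$, the lemma follows from~\eqref{eq:cs} and Jensen's inequality.
\end{proof}

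\subsection{A normal form for the observables}

Enlarge every fingerprint register to $\mathbb{C}^{\mathcal{G}}\oplus\mathbb{C}^{q^2}$, and add a new basis vector $\ket\star$ to each $\mathsf{X}_t$. Let \emph{block $t$} consist of $\mathsf{X}_t$, $\mathsf{Q}_t$, and the registers $\mathsf{Z}_I$ and $\mathsf{K}_I$ with $e(I)=t$. To the parameters of $D_t$ we associate the following vector in block $t$:
\[
\ket{u_t}=\ket\star_{\mathsf{X}_t}\ket{\theta_t}_{\mathsf{Q}_t}\otimes\bigotimes_{e(I)=t}\Big(d^{-1/2}\sum_{y\notin T_I}\ket y_{\mathsf{Z}_I}\ket{y,g_{I,y}}_{\mathsf{K}_I}\Big).
\]
For $O$ as in~\eqref{eq:obs}, let $\Phi_O=u_1\otimes\dots\otimes u_{t-1}$. This vector has norm at most one. Writing $p(\theta)$ for the angle of the table $\theta$, define
\begin{align*}
Y_t&=\sum_{x\in\mathbb{T}}\cos(x)\proj x_{\mathsf{X}_t}+\sum_{\theta\text{ good}}\cos p(\theta)\,\proj{\star,\theta}_{\mathsf{X}_t\mathsf{Q}_t},\\
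\Delta_t&=\sum_{\theta\text{ good}}\sum_z\big(\cos x_\theta(z)-\cos p(\theta)\big)\,\proj{\star,\theta}_{\mathsf{X}_t\mathsf{Q}_t}\otimes\proj z,
\end{align*}
where $z$ ranges over the labels of the intervals containing $t$. The operator $Y_t$ acts on block $t$ and has norm at most $1$. The operator $\Delta_t$ acts on blocks $t,\dots,M$ and has norm at most $\eta$. None of $\Phi_O$, $Y_t$, $\Delta_t$ depends on a state.

\begin{lemma}\label{lem:normal}
For every state $\rho$ there are unit vectors $\psi_1,\dots,\psi_M$ with two properties. First, $\psi_t$ and $\psi_M$ have the same reduced state on blocks $1,\dots,t$. Second, every $O$ of the form~\eqref{eq:obs} satisfies
\[
\big|\tr(O\rho)-\bra{\psi_t}\big(\proj{\Phi_O}\otimes(Y_t+\Delta_t)\big)\ket{\psi_t}\big|\le12Md^{-4}.
\]
\end{lemma}

\begin{proof}
Let $\psi_0$ be a purification of $\rho$. Obtain $\psi_t$ from $\psi_{t-1}$ by the following isometries.
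\begin{enumerate}
\item Go through the intervals $I$ with $e(I)=t$ in order. Apply to the fingerprint part of $\mathsf{K}_I$ the isometry that Lemma~\ref{lem:decode} gives for the current vector. Then, controlled on that part being $\ket g$, apply $P_g^\dagger$ to the line after $\mathsf{K}_I$. On the second summand do nothing.
\item Apply to $\mathsf{Q}_t$ the isometry that Lemma~\ref{lem:decode} gives for the current vector.
\item Apply the isometry $F_t$ defined on basis vectors as follows. If $\mathsf{Q}_t$ holds a good table $\theta$, the labels are $z$, and $\mathsf{X}_t$ holds $x_\theta(z)$, replace the content of $\mathsf{X}_t$ by $\star$. Otherwise change nothing.
\end{enumerate}
These maps do not depend on $O$. They do not touch blocks $1,\dots,t-1$, which proves the first property.

Let $\tilde A_I=\sum_{y\notin T_I}\proj y_{\mathsf{Z}_I}\otimes\bra{y,g_{I,y}}_{\mathsf{K}_I}$. Suppose the operations for $I$ in Step 1 take $\psi$ to $\psi'$. Applying Lemma~\ref{lem:decode} to each of at most $d$ terms gives
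\[
\|A_I\psi-\tilde A_I\psi'\|\le d\kappa.
\]
Similarly, if Steps 2 and 3 take $\psi$ to $\psi'$, then $\|B_\theta\psi-\bra{\star,\theta}\psi'\|\le\kappa$ for every good $\theta$.

The contraction $\tilde A_I$ acts only on $\mathsf{K}_I$ and, diagonally, on $\mathsf{Z}_I$. It therefore commutes with $B_\theta$ and with $A_{I'}$ for later $I'$, so we can make these replacements one at a time. The product of the new maps with the bras $\bra+$ is $\bra{u_t}$. Thus, if $m$ intervals end at $t$,
\[
\|D_t\psi_{t-1}-\bra{u_t}\psi_t\|\le(m+1)d\kappa.
\]
The bras $\bra{u_r}$ with $r<t$ commute with $D_t$. Summing the errors over the rounds gives
\[
\|D_{t-1}\cdots D_1\psi_0-\bra{\Phi_O}\psi_{t-1}\|\le3Md\kappa=6Md^{-4}.
\]
Hence $\tr(O\rho)$ is within $12Md^{-4}$ of $\bra{\psi_{t-1}}(\proj{\Phi_O}\otimes C_t)\ket{\psi_{t-1}}$. Finally, Steps 1 and 2 of round $t$ do not touch $\mathsf{X}_t$, and $F_t^\dagger(Y_t+\Delta_t)F_t=C_t$. This proves the second property.
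\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}(c)]
Fix states $\rho_1,\dots,\rho_k$, and let $\psi_{i,t}$ be the vectors that Lemma~\ref{lem:normal} gives for $\rho_i$. The lemma splits $\tr(O\rho_i)$ into a $Y$ term, a $\Delta$ term, and an error. We bound the contribution of each to $\E\sup_O|\sum_i\xi_i\tr(O\rho_i)|$.

\emph{The $Y$ term.} By the first property in Lemma~\ref{lem:normal}, we may evaluate this term on $\psi_{i,M}$. Apply to each block $r$ the isometry
\[
G_r=\ket0\otimes\sqrt{(\Id+Y_r)/2}+\ket1\otimes\sqrt{(\Id-Y_r)/2},
\]
and place the new qubit just before block $r$. This gives states $\hat\rho_i$ on a chain of $2M$ subsystems. We have $Y_t=G_t^\dagger(\proj0-\proj1)G_t$. With $\hat\Phi_O=(G_1\otimes\dots\otimes G_{t-1})\Phi_O$, the $Y$ term therefore equals
\[
\bra{\hat\Phi_O,0}\hat\rho_i^{(2t-1)}\ket{\hat\Phi_O,0}-\bra{\hat\Phi_O,1}\hat\rho_i^{(2t-1)}\ket{\hat\Phi_O,1}.
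\]
The vector $\hat\Phi_O$ does not depend on $i$. So the signed sum is at most $2\max_j\|\sum_i\xi_i\hat\rho_i^{(j)}\|_2$ in absolute value. By Lemma~\ref{lem:nested}, the contribution is at most $2C_1\sqrt{k\ln(2k)}$.

\emph{The $\Delta$ term.} Let $\Omega_{i,t}$ be the partial trace of $\Delta_t\proj{\psi_{i,t}}$ onto blocks $1,\dots,t-1$. Its trace norm, and hence its Frobenius norm, is at most $\eta$. The term equals $\bra{\Phi_O}\Omega_{i,t}\ket{\Phi_O}$. For each $t$ we have $\E\|\sum_i\xi_i\Omega_{i,t}\|_2\le\eta\sqrt k$. By (P2), the contribution is at most
\[
\eta\sqrt k\,\big(1+\sqrt{2\ln M}\big)\le\sqrt k.
\]

\emph{The error.} A parameter list contains fewer than $M$ tables and fewer than $2Md$ keys, each of which may be absent. Since $\ln|\mathcal{G}|=17d^2\ln d$, we have $\ln(2|\cF|)=\mathcal{O}(Md^3\ln d)\le d^4$. Apply (P2) to the signed sums of the errors and to their negatives. The contribution is at most $12Md^{-4}\sqrt{2kd^4}\le\sqrt k$.

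Adding the three bounds and dividing by $k$ proves the claim.
\end{proof}

\section{Proofs of the Main Results}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:weak}]
Apply Theorem~\ref{thm:full} to the largest power of two not exceeding $M$, and let the analyst ask $0$ in the remaining rounds. An accurate mechanism succeeds with probability at least $2/3$ for every pair of a state and an analyst, and hence on average. Part (b) then gives the lower bound. For Theorem~\ref{thm:main}, take $\delta=1/100$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Apply Theorem~\ref{thm:main} with $\min\{M,\lfloor c\,n/\log n\rfloor\}$ queries, for a small constant $c>0$. Extend each observable by the identity on the unused qubits. This leaves $R_k$ unchanged and does not help the mechanism.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:twin}]
Let $\cF$ be the family from Theorem~\ref{thm:main}. Cover $K(\cF)$ by finitely many cubes of radius $1/100$ centered in $K(\cF)$, intersect them with $[-1,1]^{\cF}$, and take the convex hull. This gives a polytope $P\supseteq K(\cF)$. Since $K(\cF)$ is convex, every point of $P$ is within $1/100$ of $K(\cF)$ in the supremum norm.

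For $O\in\cF$, let $O^{\mathrm{cl}}=\sum_vv_O\proj v$, where $v$ ranges over the vertices of $P$. The families $\{O^{\mathrm{cl}}\}$ and $\{O\oplus O^{\mathrm{cl}}\}$ both have $K=P$.

The first family commutes, and its Rademacher complexity is at most $R_k(\cF)+1/100$. For a large enough constant $N$, the right side of~\eqref{eq:uniform} is at most $1/6$. By Markov's inequality, empirical means are then $\frac12$-accurate. A mechanism for the second family, run on states supported in the first summand, is a mechanism for $\cF$. It therefore needs $\Omega(\sqrt M/\log^3M)$ samples.
\end{proof}

\end{document}
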